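# Coresets for Fair $k$-Center: Lower Bounds and Savings with Few Centers

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Jiang and Vishnoi constructed coresets for clustering in $\mathbb R^d$ under fairness constraints with overlapping groups. For fair $k$-center they stated the size bound $O(\Gamma k\varepsilon^{-d+1})$, where $\Gamma$ counts the group combinations in the data. We study how far the exponent of $1/\varepsilon$ can be lowered, for fixed $d$, small $\varepsilon$ and fractional assignments.

For $2\le k\le d+1$ we prove the lower bound $\Omega(\Gamma k\,\varepsilon^{-d+(d-k+1)/2^{k-1}})$, and for all $k>d$ the optimal size is $\Theta(\Gamma k\varepsilon^{-d})$. The lower bounds hold for coresets with arbitrary points, and they need only $O(1+\log\Gamma)$ groups. Thus about $\log_2 d$ centers already force almost the full grid, and the stated bound fails whenever $k\ge\max\{2,1+\log_2 d\}$.

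Conversely, let $c_k=2^{-2^{k+5}}$. If $d\ge 1/c_k$, then coresets of size $O(\Gamma\varepsilon^{-(1-c_k)d})$ exist, with no violation of the constraints. To our knowledge, this is the first constant-factor saving in the exponent for any $k\ge2$, even without constraints. The two bounds do not match when $k\le d$.

## 1 Introduction

Fair clustering, introduced by Chierichetti et al. [5], controls how protected groups are represented in each cluster. The constraints make algorithms slow, so it is useful to compress the data first. A fair coreset [19] is a small weighted set that approximates the clustering cost for all centers and all prescribed group counts.

Huang, Jiang and Vishnoi [9] gave such coresets for $k$-median and $k$-means with overlapping groups, of size independent of the number of points. Their reduction handles each of the $\Gamma$ group combinations separately. In Remark 4.1 of [9], they apply it to Har-Peled's coreset [8] and state the size $O(\Gamma k\varepsilon^{-d+1})$ for fair $k$-center.

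For $k$-median and $k$-means, sampling has since removed the exponential dependence on $d$. For $k$-center this is impossible, so the main quantity is the exponent of $1/\varepsilon$. A grid gives exponent $d$ for every $k$ [2, 8], whereas one center needs only $(d-1)/2$ [1]. We ask how the exponent depends on $k$, and whether the factor $\Gamma$ is needed when there are far fewer than $\Gamma$ groups.

**Our contributions.** Table 1 summarizes the results. Hidden constants depend only on $d$, and the lower bounds assume $\varepsilon\le\varepsilon_0(d)$.

- For $2\le k\le d+1$, the exponent is at least $d-(d-k+1)2^{1-k}$ (Theorem 4.1). For example, 15 centers in $\mathbb R^{100}$ force an exponent above $99.99$. Hence the bound in Remark 4.1 of [9] is false for $k\ge\max\{2,1+\log_2d\}$. This does not concern the $k$-median and $k$-means theorems of [9].
- For $k>d$, the optimal size is $\Theta(\Gamma k\varepsilon^{-d})$ (Corollary 4.1). This holds even for $m$ binary types, where $\Gamma=2^m$ and there are only $2m$ groups.
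- For $d\ge1/c_k$, the exponent is at most $(1-c_k)d$ (Theorem 5.1). This is an existence result, and $c_k$ is far too small for practical use.
- For unconstrained $k$-center with $k\le d$, coresets that are subsets of the input need an exponent above $(1-2^{-k})d-2$ (Theorem 4.2). Our upper bound applies to this problem too.

*Table 1: coreset sizes for fair $k$-center.*

| | range | size |
|---|---|---|
| stated in [9] | all $k,d$ | $O(\Gamma k\varepsilon^{-d+1})$ |
| grid [2, 8], with the reduction of [9] | all $k,d$ | $O(\Gamma k\varepsilon^{-d})$ |
| This paper | $k>d$ | $\Omega(\Gamma k\varepsilon^{-d})$ |
| This paper | $2\le k\le d$ | $\Omega(\Gamma k\varepsilon^{-d+(d-k+1)/2^{k-1}})$ |
| This paper | $d\ge1/c_k$ | $O(\Gamma\varepsilon^{-(1-c_k)d})$ |

### 1.1 Other related works

Fair and capacitated coresets for $k$-median and $k$-means were improved in [3, 4, 10, 17]. Prabhu, Schwiegelshohn and Shyam [16] determined the capacitated sizes in unrestricted dimension, up to logarithmic factors. These bounds do not cover $k$-center.

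The closest lower bound is due to de Berg, Biabani and Monemizadeh [7]. They show that deterministically maintaining a $k$-center coreset in a stream takes $\Omega(k\varepsilon^{-d})$ space. Their argument surrounds a grid point by $2d$ balls, so it needs $k\ge2d$. Kluk et al. [12] bound $k$-center coresets in planar metrics through comatchings, which resemble the configurations in Lemma 4.1.

Our upper bound borrows from incidence geometry. Roth's method for Heilbronn's triangle problem [18] first counts incidences at a coarse scale and then carries the count to finer scales. Cohen, Pohoata and Zakharov [6] obtain the coarse count by zooming in until the set of directions stabilizes, and Claim 5.1 adapts that idea. Arithmetic constructions of separated point–line pairs appear in [11, 15].

## 2 Problem definition

Let $X$ be a finite multiset in $\mathbb R^d$ with groups $P_1,\dots,P_l\subseteq X$. The *profile* of $x$ is $\mathcal P_x=\{t:x\in P_t\}$, and $\Gamma$ is the number of distinct profiles.

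Each element $y$ of a weighted set $Y$ has a location, a profile and a weight $w(y)>0$. Input points have weight one. Given centers $C=(c_1,\dots,c_k)$, an *assignment* is a map $\sigma:Y\times[k]\to\mathbb R_{\ge0}$ with $\sum_i\sigma(y,i)=w(y)$. Its *radius* is $\max\{|y-c_i|:\sigma(y,i)>0\}$. It satisfies a constraint $F\in\mathbb R_{\ge0}^{k\times l}$ if
$$\sum_{y:\,t\in\mathcal P_y}\sigma(y,i)=F_{it}\qquad\text{for all } i,t.$$
Let $\mathcal K(Y,F,C)$ be the least radius of an assignment satisfying $F$, or $\infty$ if there is none.

**Definition 2.1 (Coreset for fair $k$-center).** For $0<\varepsilon\le1/2$, a weighted set $S$ is an $\varepsilon$-coreset of $X$ if $\mathcal K(S,F,C)\in(1\pm\varepsilon)\mathcal K(X,F,C)$ for all $F$ and $C$.

The locations and profiles in $S$ are unrestricted. Fractional assignments and real constraints follow [10, 16]. In [9], $F$ is integral and input points cannot be split. Remark 4.1 below shows that our counterexample also holds under that convention.

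We write $\Pi_V$ for the orthogonal projection onto a subspace $V$, and $A^r$ for the closed $r$-neighborhood of a set $A$. Logarithms without a base are natural.

## 3 Technical overview

For the lower bound, we order a large point set so that, for each point, a few equal balls cover all its predecessors and miss the point itself. Stacked paraboloids with points at spacing $\sqrt\varepsilon$ need one ball, as in the classical example for $\varepsilon$-kernels. Inside each cap of width $\sqrt\varepsilon$ we place a smaller copy of the construction in one dimension less. Each level uses one more ball and halves the gap in the exponent. Rapidly decreasing multiplicities then force one coreset point for each location and profile.

For the upper bound, we lift $x$ to $(x,|x|^2)$. The distances to $k$ centers then depend only on a $k$-dimensional projection. So it suffices to match the data and the coreset by short moves in every such projection.

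Random halving makes a counting error in each region of the projection. If many points lie near the boundary of the region, they can absorb the error by moving slightly. The difficulty is a boundary that runs through a gap in the data, where the counts must be exact.

We show that, apart from few exceptional points, every gap is caused by a large Fourier coefficient. There are few large coefficients. Slicing the data along each of them lowers the dimension of the projection by one, which permits an induction.

## 4 Lower bounds for fair $k$-center

For $0\le j\le d$, let $e_j(d)=d-(d-j)2^{-j}$. An *antichain* is a family of sets none of which contains another. If every point belongs to exactly one group of each type, the profiles form an antichain.

**Theorem 4.1 (Lower bound for fair $k$-center).** Let $d\ge1$, $k\ge2$, $j=\min\{k-1,d\}$ and $\varepsilon\le\varepsilon_0(d)$. Let $\mathcal A$ be an antichain of $\Gamma$ nonempty subsets of $[l]$. There is a data set in $\mathbb R^d$ with set of profiles $\mathcal A$ for which every $\varepsilon$-coreset has size $\Omega(\Gamma k\varepsilon^{-e_j(d)})$.

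The instance has exponentially large multiplicities, so the theorem concerns size bounds that are independent of $|X|$.

**Corollary 4.1 (Optimal size for $k>d$).** For $k>d$ and $\varepsilon\le\varepsilon_0(d)$, the worst-case coreset size is $\Theta(\Gamma k\varepsilon^{-d})$.

*Proof.* The lower bound follows from $e_d(d)=d$. For the upper bound, let $R$ be the optimal unconstrained radius. Cover $X$ by $O(k\varepsilon^{-d})$ cells of diameter at most $\varepsilon R$, and merge points that share a cell and a profile. Each finite cost is at least $R$ and changes by at most $\varepsilon R$. ∎

**Theorem 4.2 (Lower bound without constraints).** Let $1\le k\le d$ and $\varepsilon\le\varepsilon_0(d)$, and put $e'_k(d)=\sum_{t=1}^k(d-t)2^{-t}$. There is a set of $\Omega(\varepsilon^{-e'_k(d)})$ points in $\mathbb R^d$ such that no proper subset preserves all unconstrained $k$-center costs within a factor $1\pm\varepsilon$.

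Since $\sum_{t\ge1} t2^{-t}=2$, we have $e'_k(d)>(1-2^{-k})d-2$.

### 4.1 The nested construction

**Lemma 4.1 (Nested paraboloids).** There is $\gamma=\gamma(d)\in(0,1/4]$ with the following property. For $0\le j\le d$ and $0<\delta\le1$, there are $N\ge\delta^{-e_j(d)}$ points $p_1,\dots,p_N$ in the unit ball of $\mathbb R^d$, and unit vectors $v_{i,1},\dots,v_{i,j}$ for each $i$, such that
$$\min_{t\le j}\langle v_{i,t},p_h-p_i\rangle\le-\gamma\big(\delta+|p_h-p_i|^2\big)\qquad\text{for all }h<i.\tag{1}$$
Moreover, on a subsequence of length at least $\delta^{-e'_j(d)}$, inequality (1) holds for all $h\ne i$.

*Proof.* We use induction on $j$. For $j=0$, take one point.

For $j\ge1$, let $Q$ be the sequence for $(d-1,j-1,\sqrt\delta)$. Consider the triples $(\ell,g,q)$ with
$$\ell\in\{0,\dots,\lfloor\delta^{-1}\rfloor\},\qquad g\in\{0,\dots,\lfloor\delta^{-1/2}\rfloor\}^{d-1},\qquad q\in Q,$$
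in lexicographic order. For each triple, put
$$y=\sqrt\delta\,(3g+q),\qquad p=(\ell\delta-|y|^2,\;y).$$
The number of points is as claimed, because $1+\frac{d-1}2+\frac12e_{j-1}(d-1)=e_j(d)$.

Give $p$ the vector $v_1=(1,2y)$, and the vectors $(0,v)$ where $v$ ranges over the $j-1$ vectors of $q$. For an earlier point $p'$ with triple $(\ell',g',q')$,
$$\langle v_1,p'-p\rangle=-E,\qquad\text{where } E=(\ell-\ell')\delta+|y-y'|^2.$$
All coordinates are $O(1)$ and $0\le(\ell-\ell')\delta\le1$, so $|p'-p|^2=O(E)$. There are two cases.

- If $(\ell',g')\ne(\ell,g)$, then $E\ge\delta$.
- Otherwise $q'$ precedes $q$, and some vector $(0,v)$ has inner product $\sqrt\delta\langle v,q'-q\rangle\le-\Omega(\delta)$ with $p'-p$.

Normalizing the vectors and scaling the points by a constant gives (1).

For the subsequence, take $\ell=0$ and restrict $q$ to the subsequence of $Q$. The argument then does not use the order, and $\frac{d-1}2+\frac12e'_{j-1}(d-1)=e'_j(d)$. ∎

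We now turn the vectors into balls. Let $\varepsilon_0=\gamma^2/4$, $\delta=4\varepsilon/\gamma^2$ and $r=1/\gamma$. Let $C_i$ consist of the $j$ centers $p_i-rv_{i,t}$. If $t$ attains the minimum in (1), then
$$|p_h-p_i+rv_{i,t}|^2\le r^2-2\delta<(r-\delta/r)^2.$$
Hence, for $j\geq1$,
$$\operatorname{dist}(p_i,C_i)=r,\qquad\operatorname{dist}(p_h,C_i)<(1-4\varepsilon)r\quad\text{for }h<i.\tag{2}$$

*Proof of Theorem 4.2.* Take the subsequence for $j=k$, on which (2) holds for all $h\ne i$. With centers $C_i$ the whole set has cost $r$. A subset omitting $p_i$ has cost below $(1-4\varepsilon)r$. ∎

### 4.2 Proof of Theorem 4.1

Let $o_g=(10rg,0,\dots,0)$ for $g\in[k-j]$. A *site* is a triple $(g,i,\alpha)\in[k-j]\times[N]\times\mathcal A$, with location $o_g+p_i$ and profile $\alpha$. Since $k-j\ge k/(d+1)$, the number of sites is $T=\Omega(\Gamma k\varepsilon^{-e_j(d)})$.

Let $W=5dl^2T$. Give the sites the distinct multiplicities $W,W^2,\dots,W^T$, decreasing in $i$ for each fixed $(g,\alpha)$. This defines $X$. Suppose that $S$ is an $\varepsilon$-coreset with $|S|<T$.

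Sending each copy of the construction to its own center $o_g$ is an assignment of radius at most one. So every point of $S$ is within distance 2 of some $o_g$. For $Y\in\{X,S\}$, let $Y_g$ be the part of $Y$ within distance 2 of $o_g$.

Fix a site $(g,i,\alpha)$ of multiplicity $\omega$. For a profile $\beta$, define
$$\Lambda(\beta)=|\beta\cap\alpha|-l\,|\beta\setminus\alpha|.$$
This is an integer that is at most $l$. It is positive for $\beta=\alpha$, and nonpositive for every other $\beta\in\mathcal A$.

Use the centers $o_1,\dots,o_{k-j}$ together with a tuple $C'$ of $j$ further centers. Let $m_Y(\rho)$ be the minimum of $\sum_y\sigma(y,g)\Lambda(\mathcal P_y)$ over assignments of $Y$ with radius at most $\rho$. This objective equals $\sum_{t\in\alpha}F_{gt}-l\sum_{t\notin\alpha}F_{gt}$, so it depends only on the constraint that $\sigma$ satisfies. Put
$$\rho_0=(1-4\varepsilon)r,\qquad\rho_1=(1+\varepsilon)\rho_0,\qquad\rho_2=\rho_1/(1-\varepsilon).$$
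All three lie in $[2,r)$, and the coreset property gives
$$m_X(\rho_2)\le m_S(\rho_1)\le m_X(\rho_0).\tag{3}$$

For $2\le\rho<r$, exactly the points of $Y_g$ can use $o_g$. Such a point must use it when it is farther than $\rho$ from $C'$. Therefore
$$m_Y(\rho)=\sum_{y\in Y_g}w(y)\min\{\Lambda(\mathcal P_y),0\}+U_Y(\rho),$$
where
$$U_Y(\rho)=\sum_{y\in Y_g:\ \operatorname{dist}(y,C')>\rho}w(y)\max\{\Lambda(\mathcal P_y),0\}.$$

First place all of $C'$ at $o_g$. Then every $U_Y$ vanishes, and (3) shows that the first sum is the same for $X$ and $S$. That sum does not depend on $C'$.

Next take $C'=o_g+C_i$. By (2) and (3),
$$\omega\le U_X(\rho_2)\le U_S(\rho_1)\le U_X(\rho_0)\le2l\omega.$$
The largest term of $U_S(\rho_1)$ thus comes from a point with weight in $[\omega/(lT),\,2l\omega]$. These $T$ intervals are pairwise disjoint, which contradicts $|S|<T$. ∎

**Remark 4.1 (The convention of [9]).** For $l=1$ the bound also holds when $F$ is integral and input points cannot be split. The right inequality in (3) remains valid, since the minimizer for $X$ is integral.

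For the left inequality, note that the first assignment above forces $S_g$ to have the same total weight in the group as $X_g$, for every $g$. Take the minimizer for $S$ and move less than one unit from each center of $C'$ to $o_g$, so that all loads become integers. This gives $U_S(\rho_1)\ge\omega-j\ge\omega/2$. The intervals $[\omega/(2T),2\omega]$ are still disjoint.

Repeated centers can be avoided because $\mathcal K$ is continuous in $C$. Repeated points can be perturbed slightly because the distance comparisons have slack. Finally, $e_j(d)>d-1$ whenever $k\ge2$ and $2^{k-1}\ge d$.

## 5 Coresets for fair $k$-center with few centers

**Theorem 5.1 (Coreset for fair $k$-center).** Let $k\ge1$, $c_k=2^{-2^{k+5}}$ and $d\ge1/c_k$. Every data set in $\mathbb R^d$ has an $\varepsilon$-coreset consisting of $O(\Gamma\varepsilon^{-(1-c_k)d})$ weighted input points.

For $l=1$, minimizing over $F$ shows that the same set is an unconstrained coreset.

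We derive the theorem from a statement about projections. Define
$$q_0=1,\qquad q_j=48j\,(34q_{j-1})^2.$$
Then $\log_2q_j\le2\log_2q_{j-1}+15+j$, which gives $q_k\le2^{17\cdot2^k}$. Below, an *$M$-grid* is an integer translate of $\{0,\dots,M-1\}^D$ with $M\ge2$. Hidden constants depend only on $D$.

**Theorem 5.2 (Preserving all projections).** Let $D\ge3kq_k$ and let $\mu$ be a finite measure on an $M$-grid. There is a measure $\nu$ on $O(M^{D-D/q_k})$ points of the support of $\mu$ with the following property. For each $k$-dimensional subspace $V$, some coupling of $\mu$ and $\nu$ is supported on pairs with $|\Pi_V(x-y)|=O(\log^2M)$.

*Proof of Theorem 5.1.* If the optimal unconstrained radius is zero, then $k\Gamma=O(\Gamma)$ points suffice. Otherwise scale this radius to one. As in [9], split $X$ by profile. Split it further by optimal cluster, obtaining at most $k\Gamma$ parts.

Consider one part, with its optimal center as the origin. Let $D=d+1$ and $\hat x=(x,|x|^2)\in[-1,1]^D$. Divide this cube into $M^D$ equal cells, and merge the points in each cell into one input point. Identify the cells with an $M$-grid and apply Theorem 5.2. Let $S$ be the union of the results over all parts.

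Given $C$, take $V$ containing the vectors $(-2c,1)$ for all $c\in C$. We obtain a coupling between the part and its coreset with $|\Pi_V(\hat x-\hat y)|=O(M^{-1}\log^2M)$. This is at most $\varepsilon/8$ for some $M=O(\varepsilon^{-1}\log^2(1/\varepsilon))$. So coupled points satisfy, for $c\in C$,
$$\big||x-c|^2-|y-c|^2\big|=|\langle(-2c,1),\hat x-\hat y\rangle|\le(2|c|+1)\varepsilon/8.$$
Suppose one of them is within distance $\rho\ge1/2$ of $c$. Then $2|c|+1\le2\rho+3\le16\rho^2$, so the other is within distance $(1+\varepsilon)\rho$.

Transferring an assignment along these couplings preserves $F$. Since $\mathcal K(X,F,C)\ge1$, we get
$$\mathcal K(S,F,C)\le(1+\varepsilon)\mathcal K(X,F,C),\qquad \mathcal K(X,F,C)\le(1+\varepsilon)\max\{\mathcal K(S,F,C),\tfrac12\},$$
and the maximum cannot equal $1/2$. Thus $S$ is a coreset. Its size is $O(\Gamma M^{D-D/q_k})$, and
$$D-D/q_k\le d-d/(2q_k)<(1-c_k)d.$$
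The strict inequality absorbs the logarithmic factors. ∎

### 5.1 The structural lemma

A *$j$-cylinder* is a closed set $A\subseteq\mathbb R^D$ with $A+V^\perp=A$ for some $j$-dimensional subspace $V$. We call $A^r\setminus A$ its *collar*. The next lemma splits a cylinder into a part that can be counted exactly and a part that is small compared with the square of the collar. The order in the lemma will later be the order by weight.

**Lemma 5.1 (Decomposition of cylinders).** Let $j\ge0$ and $D\ge jq_j$. Let $X$ be a linearly ordered subset of an $M$-grid. There are a family $\mathcal H$ of $O(M^{D-D/q_j})$ subsets of $X$, and numbers $r=O(\log M)$ and $\tau=O(M^{-D/q_j})$, with the following property.

For each $j$-cylinder $A$ there are disjoint sets $E,G\subseteq X$ such that $E$ is a disjoint union of members of $\mathcal H$, and

1. $X\cap A\subseteq E\cup G\subseteq A^r$;
2. $|G\cap I|\le\tau\,|I\cap(A^r\setminus A)|^2$ for every initial segment $I$ of $X$.

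*Proof.* We use induction on $j$. For $j=0$, the only cylinders are $\emptyset$ and $\mathbb R^D$, and $\mathcal H=\{X\}$ works. For $j\ge1$, set
$$\eta=\frac1{34q_{j-1}},\qquad B=\frac{8j}\eta,\qquad L=6B,$$
so that $q_j=L/\eta$. Enlarging $M$ by a constant factor, we may assume that $M=b^L$, where $b^\eta$ is an integer exceeding a sufficiently large constant. Put
$$\lambda=b^{-\eta D}=M^{-D/q_j}.$$
The assumption on $D$ gives $M^j\le1/\lambda$.

**Checkpoints and blocks.** Assume $X\subseteq[0,M)^D$. Divide this cube into half-open *$a$-cubes* of side $M_a=b^{L-a}$, each with $N_a=M_a^D$ lattice points. Let $Q_a(x)$ be the $a$-cube containing $x$. The *levels* are $a=0,3,\dots,3(B-1)$.

At level $a$, a *checkpoint* of an $a$-cube $Q$ is an initial segment of $X\cap Q$ whose size is a multiple of $\lambda^2N_a$. Let $Y_a(x)$ be the longest checkpoint of $Q_a(x)$ with no point later than $x$. It omits fewer than $\lambda^2N_a$ of the points of $X\cap Q_a(x)$ up to $x$.

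A *block* is a class of points that have the same $Q_{3B}(x)$ and the same $Y_a(x)$ at every level. Each $Y_a(x)$ grows monotonically along the order, so a $3B$-cube contains $O(\lambda^{-2})$ blocks.

Let $V$ be a $j$-dimensional subspace, and let $o$ be the lowest corner of $Q_{a+3}(x)$. Call $x$ *$V$-heavy at level $a$* if at least $\lambda^2N_a$ points $y\in Y_a(x)$ satisfy
$$|\Pi_V(y-o)|\le3\sqrt D\,M_{a+3}.\tag{4}$$
Call $x$ *exceptional* if, for some $V$, it is $V$-heavy at no level. Both properties depend only on the block of $x$.

**Claim 5.1.** There are $O(\lambda M^D)$ exceptional points.

*Proof.* Call $x$ *early* if it is among the first $\lambda N_{a+3}$ points of $X\cap Q_{a+3}(x)$ for some level $a$. There are at most $B\lambda M^D$ early points.

Choose a net of $O(b^{3jD})$ subspaces such that every $V$ has a net element $V'$ with $\|\Pi_V-\Pi_{V'}\|\le b^{-3}$. Fix $V'$. Let $Z$ be the set of non-early points that are exceptional because of some $V$ this close to $V'$.

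Fix a level $a$ and an $a$-cube, and consider its $(a+3)$-subcubes that meet $Z$. Project their lowest corners onto $V'$, and classify them by a grid of side $M_{a+3}$ in $V'$. There are $O(b^{3j})$ classes.

In a class of $m$ subcubes, let $x$ be the last point of $Z$, and let $V$ be its subspace. All points of these subcubes satisfy (4). Indeed, the grid cell, the change from $V'$ to $V$, and the subcube diameter each contribute at most $\sqrt DM_{a+3}$. Each subcube contains at least $\lambda N_{a+3}$ points up to $x$. Since $x$ is not $V$-heavy at level $a$,
$$m\lambda N_{a+3}<2\lambda^2N_a,\qquad\text{so}\qquad m<2\lambda b^{3D}.$$

Thus $Z$ meets at most a fraction $O(b^{3j}\lambda)\le\lambda^{1/2}$ of the subcubes of each $a$-cube. Applying this at all $B$ levels gives $|Z|\le\lambda^{B/2}M^D=b^{-4jD}M^D$. The sum over the net is $O(b^{-jD}M^D)=O(\lambda M^D)$. ∎

**Large Fourier coefficients.** Write $\mathrm e(t)=e^{2\pi\sqrt{-1}\,t}$. For a checkpoint $Y$ at level $a$ and for $1\le i\le L$, define
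$$f_Y(\xi)=\frac1{N_a}\sum_{y\in Y}\mathrm e\big(\langle\xi,y\rangle/M_a\big),$$
$$\Sigma_i(Y)=\{\xi\in\mathbb R^D:\ b^i\le|\xi|\le b^\eta M_a,\ \ |f_Y(\xi)|>\lambda^{6i}\}.$$
Let $\mathcal N_i(Y)$ be a maximal 1-separated subset of $\Sigma_i(Y)$.

**Claim 5.2.** $|\mathcal N_i(Y)|=O(\lambda^{-12i-1})$.

*Proof.* This is the usual large sieve argument. The vectors $y/M_a$ lie in a unit cube. So $f_Y=f_Y*\varphi$, where $\varphi$ is a modulation of a fixed Schwartz function and has Fourier transform equal to one on that cube. By Cauchy–Schwarz, $|f_Y|^2\le\|\varphi\|_1\,(|f_Y|^2*|\varphi|)$. With $R=b^\eta M_a$, it follows that
$$\sum_{\xi\in\mathcal N_i(Y)}|f_Y(\xi)|^2\le O(1)\int|f_Y(\xi)|^2(1+|\xi|/R)^{-D-1}\,d\xi.$$
The function $f_Y$ has period $M_a$ in each coordinate. By Parseval, the integral of $|f_Y|^2$ over one period is $|Y|/N_a\le1$. So the right side is $O(b^{\eta D})=O(1/\lambda)$, while each term on the left exceeds $\lambda^{12i}$. ∎

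**Claim 5.3.** Suppose $x$ is $V$-heavy at level $a$, and let $Y=Y_a(x)$. Suppose $V$ meets no $\Sigma_i(Y)$. Then for every real point $z\in Q_{a+3}(x)$, at least $\lambda^{3L}N_a$ points $y\in Y$ satisfy $|\Pi_V(y-z)|\le\log M$.

*Proof.* For $t>0$ define
$$u(t)=\frac1{N_at^j}\sum_{y\in Y}\exp\Big(-\frac{\pi|\Pi_V(y-z)|^2}{t^2M_a^2}\Big)=\int_Vf_Y(\xi)\,\mathrm e\big(-\langle\xi,z\rangle/M_a\big)\,e^{-\pi t^2|\xi|^2}d\xi,$$
and put $u_i=u(b^{-i})$. We show by induction on $i$ that
$$u_{i+2}=\Omega(\lambda^2u_{i+1})\quad\text{and}\quad u_{i+2}=\Omega(\lambda^{2i})\qquad(1\le i\le L-a-2).\tag{5}$$
The constants may worsen at each step, but there are only $O(1)$ steps. The case $i=1$ holds because $u_2\le b^{2j}$, while heaviness gives $u_3=\Omega(\lambda^2b^{3j})$.

Assume (5) for some $i\le L-a-3$, and let $\theta=\lambda^{5i}$. Take $t\in[b^{-i-3}/2,\,b^{-i-1}]$, so that $t\ge1/(2M_a)$. Split the integral into three ranges.

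- For $|\xi|>b^\eta M_a$, we have $t|\xi|>b^\eta/2$. This range contributes less than any fixed negative power of $b$.
- The range $b^i\le|\xi|\le b^\eta M_a$ contributes at most $\lambda^{6i}t^{-j}=O(\theta)$.
- For $|\xi|<b^i$, we have $t|\xi|<1/b$. Replacing the Gaussian by its Taylor polynomial of sufficiently large constant degree changes the integral by $O(\theta)$.

So on this interval $u(t)=p(t)+O(\theta)$, where $p(t)=\sum_\ell p_\ell t^\ell$ has degree $O(1)$.

Let $H(s)=\max_\ell|p_\ell|s^\ell$. Then $H(s)^2\le H(bs)H(s/b)$. By the equivalence of norms on polynomials of bounded degree, $\sup_{[s/2,s]}|p|=\Theta(H(s))$. Also $\sup_{[s/2,s]}u=\Theta(u(s))$, because $t^ju(t)$ is nondecreasing. Taking $s=b^{-i-2}$, we obtain
$$u_{i+2}^2=O\big((u_{i+1}+\theta)(u_{i+3}+\theta)\big).$$
By (5), the first factor on the right is $O(\lambda^{-2}u_{i+2})$. Hence
$$u_{i+3}+\theta=\Omega(\lambda^2u_{i+2})=\Omega(\lambda^{2i+2}).$$
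Since $\theta\le\lambda^{2i+3}$, the term $\theta$ can be absorbed. This proves (5) for $i+1$.

In particular $u(1/M_a)=\Omega(\lambda^{2L})$, and so
$$\sum_{y\in Y}e^{-\pi|\Pi_V(y-z)|^2}=\Omega(\lambda^{2L+1}N_a)\ge2\lambda^{3L}N_a.$$
The points with $|\Pi_V(y-z)|>\log M$ contribute at most $N_ae^{-\pi\log^2M}\le\lambda^{3L}N_a$. Every other point contributes at most one. ∎

**The family $\mathcal H$.** Include all blocks and all singletons of exceptional points. These are $O(\lambda^{-2}M^{D/2}+\lambda M^D)=O(\lambda M^D)$ sets.

Next, consider each block $Z$, level $a$, index $i$ and vector $\zeta\in\mathcal N_i(Y_a(Z))$. Cut $Z$ by the grid cubes of side $K_i=b^{\lceil i/2\rceil}\le M_{3B}$. Cut it further by parallel slabs of width one orthogonal to $\zeta$. Call the nonempty pieces *slices*. Apply the induction hypothesis to each slice, as an ordered subset of a $K_i$-grid, and add the resulting family to $\mathcal H$.

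For fixed $a$ and $i$, the number of added sets is at most the product of the following four quantities:

- $O(\lambda^{-2}M^DK_i^{-D})$ intersecting pairs of a block and a cube;
- $O(\lambda^{-12i-1})$ vectors $\zeta$;
- $O(K_i)=O(1/\lambda)$ slabs;
- $O(K_i^{D-D/q_{j-1}})=O(K_i^D\lambda^{17i})$ sets per slice.

The product is $O(\lambda^{5i-4}M^D)$. Therefore $|\mathcal H|=O(\lambda M^D)$.

Let $r'=O(\log M)$ and $\tau'=O(\lambda)$ bound the parameters of all these recursive applications. Set $r=\max\{r'+6\sqrt D,\ 2\log M+1\}$.

**The sets $E$ and $G$.** Let $A$ be a $j$-cylinder with subspace $V$. We treat each block $Z$ separately. If $Z$ is exceptional, add the singletons of $Z\cap A$ to $E$. Otherwise let $a$ be the first level at which $Z$ is $V$-heavy, and let $Y=Y_a(Z)$.

*Case i): $V$ contains some $\xi\in\Sigma_i(Y)$.* Choose $\zeta\in\mathcal N_i(Y)$ with $|\zeta-\xi|\le1$, and use the corresponding slices of $Z$. The vector $v=\xi/|\xi|$ is within $2b^{-i}$ of $\zeta/|\zeta|$. So $\langle x,v\rangle$ varies by at most $3\sqrt D$ on a slice.

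For a slice containing a point $x_0$, define
$$A'=\{x:\ x-\langle x-x_0,v\rangle v\in A^{3\sqrt D}\}.$$
This is a $(j-1)$-cylinder with subspace $V\cap v^\perp$. Within the slice, we have $A\subseteq A'$ and $(A')^{r'}\subseteq A^r$. In particular, within the slice the collar of $A'$ lies in the collar of $A$. Add to $E$ and $G$ the sets that the induction hypothesis gives for $A'$.

*Case ii): $V$ meets no $\Sigma_i(Y)$.* If $Z\cap A=\emptyset$, discard $Z$. Otherwise, if $Z\subseteq A^r$, add $Z$ to $E$. In the remaining case, add $Z$ to $G$.

In this last case, $Z$ has a point in $A$ and a point outside $A^r$. The segment between them contains a point $z$ at distance $\log M+1$ from $A$. The distance from $y$ to $A$ is a 1-Lipschitz function of $\Pi_Vy$. So Claim 5.3 shows that
$$|Y\cap(A^r\setminus A)|\ge\lambda^{3L}N_a=M^{-3\eta D}N_a.\tag{6}$$

Property 1 holds by construction. For property 2, fix an initial segment $I$ and let $m=|I\cap(A^r\setminus A)|$. The slices used in case i) are disjoint, so together they contribute at most $\tau'm^2$ to $|G\cap I|$.

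For case ii), fix a level $a$. Let $Q$ be an $a$-cube containing a point $x\in G\cap I$ that was added at this level, and let $m_Q$ count the collar points in $I\cap Q$. Since $Y_a(x)\subseteq I$, inequality (6) gives $m_Q\ge M^{-3\eta D}N_a$. Using $N_a\ge M^{D/2}$, we get
$$|X\cap Q|\le N_a\le M^{(6\eta-1/2)D}m_Q^2\le\lambda m_Q^2.$$
Summing over cubes and levels gives at most $B\lambda m^2$. So property 2 holds with $\tau=\tau'+B\lambda$. This completes the proof of Lemma 5.1. ∎

### 5.2 Proof of Theorem 5.2

We use the standard approach of repeated low-discrepancy reduction (see [14]). The following is the partial coloring lemma of Lovett and Meka [13], with its tolerance sent to zero by compactness.

**Lemma 5.2 (Partial coloring [13]).** Let $g_1,\dots,g_m\in\mathbb R^n$ and $t_1,\dots,t_m\ge0$ satisfy $\sum_ie^{-t_i^2/16}\le n/16$. There is $h\in[-1,1]^n$ with at least $n/2$ coordinates in $\{-1,1\}$ such that $|\langle h,g_i\rangle|\le t_i\|g_i\|_2$ for all $i$.

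We may assume that $M$ exceeds a large constant, since otherwise $\nu=\mu$ works. We describe one round of the reduction. Let $X$ be the support of $\mu$, ordered by nonincreasing weight $w$. Apply Lemma 5.1 with $j=k$. We may take $\tau=\Theta(M^{-3k})$.

**Test cylinders.** Choose a $(1/M)$-net of the $k$-dimensional subspaces, in the operator norm of their projections. For each $V$ in the net, cover the projection of the grid by $O(M^k)$ closed unit cubes in $V$. A *test cylinder* is the preimage under $\Pi_V$ of a union of these cubes. There are $2^{O(M^k)}$ test cylinders.

Fix one such $A$, with its sets $E$ and $G$. Let $z_1\ge z_2\ge\cdots$ be the weights of the points in its collar, and let $m_0=\lceil\tau^{-1/2}\rceil$. Define a function $\psi$ on $X$ as follows.

- If the collar has fewer than $m_0$ points, let $\psi=0$. Property 2 then gives $G=\emptyset$.
- Otherwise let $\psi(x)=\min\{1,z_{m_0}/w(x)\}$ on the collar, and $\psi=0$ elsewhere.

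Put
$$W_A=\int\psi\,d\mu,\qquad g_A=w\cdot(\mathbf 1_G-\psi\mathbf 1_{E\cup G})\in\mathbb R^X.$$
We claim that
$$\|g_A\|_2=O(M^{-3k/4})\,W_A.\tag{7}$$

In the first case $g_A=0$. In the second, $z_m\le W_A/m$ for $m\ge m_0$. By property 2, at least $\sqrt{i/\tau}$ collar points come no later than the $i$-th point of $G$. So that point has weight at most $W_A\sqrt{\tau/i}$. Hence
$$\|w\mathbf 1_G\|_2^2\le\tau(1+\log|X|)W_A^2,\qquad\|w\psi\|_2^2\le z_{m_0}W_A\le\sqrt\tau\,W_A^2,$$
which proves (7).

**Reweighting.** Suppose $|X|\ge16(|\mathcal H|+2)$. Apply Lemma 5.2 with threshold zero to the vectors $w\mathbf 1_Z$ for $Z\in\mathcal H\cup\{X\}$. Give the vectors $g_A$ a common threshold $O(M^{k/2})$, large enough that they contribute at most one to the sum in the lemma.

Changing the sign of $h$ if needed, we may assume that at least a quarter of its coordinates equal $-1$. The measure $\mu'=(1+h)\mu$ then has at most $3|X|/4$ support points. It agrees with $\mu$ on $X$ and on each member of $\mathcal H$. By (7), $|\langle h,g_A\rangle|\le W_A$ for every test cylinder $A$.

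Let $\phi=(1-\psi)\mathbf 1_{E\cup G}$. On $X$ we have $\mathbf 1_A\le\phi\le\mathbf 1_{A^r}-\psi$ and $w\phi=w\mathbf 1_E+g_A$. Therefore
$$\mu'(A)\le\int\phi\,d\mu'=\int\phi\,d\mu+\langle h,g_A\rangle\le\mu(A^r)-W_A+W_A=\mu(A^r).\tag{8}$$

Fix $V$ in the net and a subset $U\subseteq X$. Apply (8) to the cylinder over the unit cubes that meet $\Pi_VU$. This gives
$$\mu'(U)\le\mu\{x:\operatorname{dist}(\Pi_Vx,\Pi_VU)\le r+\sqrt k\}.$$
The total masses are equal, so the weighted form of Hall's theorem gives a coupling with $|\Pi_V(x-y)|\le r+\sqrt k$. Passing from the net to an arbitrary $V$ adds at most $\sqrt D$.

After $O(\log M)$ rounds, the support has size $O(M^{D-D/q_k})$. For each $V$, composing the couplings of all rounds gives projected distance $O(\log^2M)$. ∎

## 6 Conclusion and future work

For fair $k$-center in fixed dimension, one grid per profile is optimal when $k>d$. Its exponent is nearly optimal once $k$ exceeds $\log_2d$ by a few units. For fixed $k\ge2$ and sufficiently large $d$, the fraction of the exponent that can be saved lies between $2^{-2^{k+5}}$ and $2^{1-k}$.

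We have not closed this gap, and we expect the true fraction to be singly exponential in $k$. The loss in our proof comes from Claim 5.1, which spends $\Theta(j/\eta)$ scales to find one usable scale. The smallest open case is $k=d=2$, where the exponent lies between $3/2$ and $2$. Another question is whether the factor $\Gamma$ must multiply the other terms when the input has only polynomially many points.
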